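# Near-optimal sampling complexity for the split functions of a quantum random forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum kernel methods can only be trained on noisy estimates of the kernel, so their cost is set by the number of circuit samples (shots) they need. In the quantum random forest of Srikumar, Hill and Hollenberg, each split is a support vector machine trained by Nyström quantum kernel estimation. For $N$ instances, $L$ landmarks and $M$ shots per kernel element, those authors bound the prediction error by $\mathcal O(N^{4/3}\sqrt{L/M})$. In this work we determine the optimal error up to logarithms, under fewer assumptions. We show that the original protocol has error $\mathcal O(N/\sqrt M)$, and that no processing of its measurements improves the worst-case order by more than $\sqrt{\log N}$. We then give a random shot schedule, fixed before any circuit is run, that achieves $\widetilde{\mathcal O}(\sqrt{NL/M})$ with the same total budget. A matching lower bound holds against all adaptive schedules. Under the assumptions of the original bound, the new schedule reduces it by a factor of $N$, up to logarithms.

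## I. Introduction

Quantum kernel methods use a quantum device to estimate overlaps between embedded data points and leave the optimisation to a classical computer [2, 3]. Every overlap is estimated from finitely many shots, and the resulting errors pass through the training of the support vector machine (SVM). Liu, Arunachalam and Temme [4] showed that $\mathcal O(N^4)$ shots per element control these errors in their learning problem. Under the same assumption on the data, Gentinetta et al. [5] obtained a prediction error of $\mathcal O(N^{4/3}/\sqrt M)$. Both results use the whole $N\times N$ kernel matrix.

The quantum random forest (QRF) of Srikumar, Hill and Hollenberg [1] measures only $L$ columns at each node and completes the matrix by the Nyström method [6]. This is called Nyström quantum kernel estimation (NQKE). Its sampling guarantee is Lemma 3 of [1], which compares the trained function $\widetilde f$ with the noiseless Nyström model $f$:

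$$|f(x)-\widetilde f(x)|\le \mathcal O\big(N^{4/3}\sqrt{L/M}\big).\tag{1}$$

Several later works address the cost of shots. Do and Nguyen [7] analyse a hinge-loss SVM built from a noisy pivoted Cholesky factor. Under stability and quadratic-growth assumptions, the shot-noise term in their prediction bound decays as $M^{-1/4}$. Ridge-stabilised Nyström features are used in [8], and margin-based shot counts are derived in [9]. Adaptive allocation rules are proposed in [10, 11], with the allocation theory of [10] being first order in the noise. The cost of evaluating an already trained model is settled in [12]. We are not aware of matching upper and lower bounds for the error in (1).

In this work we provide such bounds. The answer depends on whether $M$ limits the largest number of shots spent on an element or the average number. For error $\epsilon$ the two complexities are $\widetilde\Theta(N^2/\epsilon^2)$ and $\widetilde\Theta(NL/\epsilon^2)$. Giving every element the same number of shots therefore wastes a factor of about $N/L$ in the worst case, which is as much as the Nyström method saves in the number of elements.

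The proofs draw on several existing ideas. Geometrically distributed precision comes from randomised multilevel Monte Carlo [13, 14], and random numbers of noisy copies were used for learning in [15]. Refining an estimate until its sign is clear comes from nested simulation [16, 17]. Our outer loop is a form of iterative refinement [18]. The lower bounds use moment matching [19, 20] and Assouad's method [21].

Section II defines the model, Section III states the results and Section IV discusses their scope. Standard tools are collected in Appendix A. The training algorithm and the proofs of the theorems are in Appendix B.

## II. The Nyström split model

### A. The ideal split function

Let $k(x,x')=\mathrm{Tr}[\rho(x)\rho(x')]$ be a quantum kernel. A node receives instances $x_1,\dots,x_N$ with labels $y_i\in\{-1,+1\}$, and the first $L$ instances are the landmarks. Write $g(x)=(k(x,x_j))_{j\le L}$. Let $G=[W,B]^\top$ be the $N\times L$ matrix with rows $g(x_i)$, so that $W$ is the Gram matrix of the landmarks. Our only assumption on the data is

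$$W\succeq I/\kappa\quad\text{for a known }\kappa\ge1 .$$

Let $A$ have rows $a_i=y_ig(x_i)$, and put $s_+=\max(s,0)$ and $q(s)=s_+^2/2$. The model in (1) is the L2 soft-margin SVM, without intercept, for the Nyström kernel $\hat k(x,x')=g(x)^\top W^{-1}g(x')$. With penalty parameter $C>0$, its primal objective is

$$F(\beta)=\tfrac12\beta^\top W\beta+C\sum_{i=1}^Nq(1-a_i\cdot\beta),\qquad\beta\in\mathbb R^L .\tag{2}$$

Let $\beta^\star$ be the minimiser. Put $\alpha(\beta)=C(\mathbf 1-A\beta)_+$, so that $\alpha^\star=\alpha(\beta^\star)$ is the dual solution. Stationarity gives $W\beta^\star=A^\top\alpha^\star$, and hence

$$f(x):=\beta^\star\cdot g(x)=\sum_i\alpha_i^\star y_i\hat k(x,x_i).$$

The node splits on the sign of $f$. Our bounds involve the quantities

$$S=\frac{\|\alpha^\star\|^2}{C}+\frac{\|\beta^\star\|^2}{\kappa},\qquad\Gamma=\kappa\Big(C+\frac{\kappa L}{N}\Big).$$

For every dataset, $S\le2F(\beta^\star)\le2F(0)=CN$.

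We measure the error of a trained model $\hat f$ uniformly over inputs, by $\mathcal E(\hat f)=\sup_x|\hat f(x)-f(x)|$. Write $\|d\|_W^2=d^\top Wd$. Since $d\cdot g(x)=\mathrm{Tr}[\rho(x)\sum_jd_j\rho(x_j)]$, the Cauchy–Schwarz inequality gives

$$\mathcal E(\hat\beta\cdot g)\le\|\hat\beta-\beta^\star\|_W .\tag{3}$$

### B. Shot schedules

A shot on a pair $(x,x')$ returns an independent $\mathrm{Bernoulli}(k(x,x'))$ variable. The learner sees the labels, and accesses the embedding only through shots. We compare two ways of spending $NLM$ shots.

The *equal schedule* is that of [1]. Each element of $G$ is estimated from $M$ shots, and we average the top block with its transpose. The estimates replace $A$ and $W$ in (2), and $\widetilde\beta$ denotes the resulting minimiser.

The *random schedule* starts from a base count $m$, smaller than $M$ by a squared logarithm. It makes logarithmically many passes over the rows of $G$. In each pass, a row is measured with $4^jm$ shots per element with probability $4^{-j}$, for logarithmically many levels $j$. Each level has the same expected cost, and a few rows are measured very precisely. The schedule depends on neither the labels nor the outcomes, so all circuits can be submitted in one batch.

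## III. Theoretical Results

Throughout, $c_0$ is a sufficiently large absolute constant, and $\lesssim$ and $\gtrsim$ hide absolute constants. Unmarked norms are Euclidean or spectral. We begin with the original protocol, with proof in Appendix B.2.

**Theorem 1** (Prediction error with equal shots). *Let $0<\delta<1$, $t=\log(3/\delta)$ and $M\ge44\kappa^2Lt$. With probability at least $1-\delta$,*

$$\mathcal E(\widetilde\beta\cdot g)\le\|\widetilde\beta-\beta^\star\|_W\le10\sqrt{\frac{\Gamma SNt}{M}} .$$

For constant $C$, $\kappa$ and $\delta$ this is $\mathcal O(N/\sqrt M)$, with no dependence on $L$. The next theorem replaces the explicit factor $N$ under the root by $L$. It is proved in Appendix B.3.

**Theorem 2** (Prediction error with the random schedule). *Let $\Lambda=\lceil10\log_2(2NM\kappa(1+C))\rceil$ and $M\ge c_0\Gamma N\Lambda^4$. The algorithm of Appendix B.1 takes at most $NLM$ shots, chosen non-adaptively, and solves $\mathcal O(\Lambda)$ convex programs in $L$ variables. With probability at least $9/10$, its output $\hat\beta$ satisfies*

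$$\mathcal E(\hat\beta\cdot g)\le\|\hat\beta-\beta^\star\|_W\lesssim\Lambda^2\sqrt{\frac{\Gamma SL}{M}} .$$

The algorithm does not need to know $S$. Taking the pointwise median of $\mathcal O(\log(1/\delta))$ independent runs raises the success probability to $1-\delta$.

The bound (1) also includes the noise of evaluating the model. Suppose $g(x)$ is estimated from $M$ fresh shots per landmark. By Hoeffding's inequality, with probability at least $1-\delta$ this adds at most

$$\|\hat\beta\|\sqrt{\frac{\log(2/\delta)}{2M}}\le\big(\sqrt S+\|\hat\beta-\beta^\star\|_W\big)\sqrt{\frac{\kappa\log(2/\delta)}{2M}} .$$

The same holds for $\widetilde\beta$. For constant $C$, $\kappa$ and $\delta$, this changes the order of neither theorem.

The proof of (1) treats $C$, $\kappa$ and $\|B\|$ as constants. It also uses $\|\alpha^\star\|^2=\mathcal O(N^{2/3})$, an estimate obtained in [4] for a particular learning problem. Since $\beta^\star=[I,W^{-1}B]\,(y_i\alpha_i^\star)_i$, these assumptions give $S=\mathcal O(N^{2/3})$. For constant $C$ and $\kappa$, and omitting logarithms, the errors compare as follows.

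| | Under the assumptions of [1] | Assuming only $W\succeq I/\kappa$ |
|---|---|---|
| Lemma 3 of [1] | $N^{4/3}\sqrt{L/M}$ | not covered |
| Equal shots (Theorem 1) | $N^{5/6}/\sqrt M$ | $N/\sqrt M$ |
| Random schedule (Theorem 2) | $N^{1/3}\sqrt{L/M}$ | $\sqrt{NL/M}$ |

Both rates in the last column are optimal up to logarithms. The lower bounds, proved in Appendices B.4–B.6, hold in the range

$$\kappa\ge2,\qquad2\le L\le N/2,\qquad c_0\kappa/N\le C\le\kappa.\tag{4}$$

**Theorem 3** (Lower bound for capped shots). *Assume (4) and $M\ge\kappa CN\log N$. Consider any learner that measures only elements of $G$, each at most $M$ times. There is a pure-state dataset with $W\succeq I/\kappa$ on which, with probability at least $1/3$,*

$$|\hat f(x_\circ)-f(x_\circ)|\gtrsim CN\sqrt{\frac{\kappa}{M\log N}} .$$

*Here $x_\circ$ is one fixed test input, and $g(x_\circ)$ may be given to the learner exactly.*

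**Theorem 4** (Lower bound for any schedule). *Assume (4) and $M\ge\kappa CL$. Consider any learner that takes at most $NLM$ shots, on adaptively chosen pairs of training instances. There is a pure-state dataset with $W\succeq I/\kappa$ on which, with probability at least $1/3$,*

$$\mathcal E(\hat f)\gtrsim C\sqrt{\frac{\kappa NL}{M}} .$$

If $CN\ge\kappa L$, then $\Gamma S\le2\kappa C^2N$. The four theorems then match in $C$ and $\kappa$ as well, and solving them for $M$ gives the following.

**Corollary 1** (Sampling complexity of NQKE). *Assume (4), $CN\ge\kappa L$ and $0<\epsilon\le\sqrt C$. Require $\mathcal E(\hat f)\le\epsilon$ with probability at least $9/10$ on every dataset with $W\succeq I/\kappa$. The smallest sufficient cap on the shots per element of $G$, and the smallest sufficient average, are*

$$M_{\rm cap}=\widetilde\Theta\Big(\frac{\kappa C^2N^2}{\epsilon^2}\Big),\qquad M_{\rm avg}=\widetilde\Theta\Big(\frac{\kappa C^2NL}{\epsilon^2}\Big).$$

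For comparison, (1) gives $\mathcal O(N^{8/3}L/\epsilon^2)$ for both, which is rounded to $N^3L$ in [1].

## IV. Discussion

The gap between the two schedules has a simple origin. Take $C$ and $\kappa$ constant. The slack $1-a_i\cdot\beta^\star$ is measured with noise of size up to $\sqrt{N/M}$, and the SVM responds only to its positive part. When many instances lie on the margin, their errors therefore push in the same direction. Theorem 3 shows that equal measurements do not hold enough information to remove this effect. The random schedule resolves a random subset of these instances precisely and gives them correspondingly larger weights. An analysis that is first order in the noise misses the effect, because the solution is not differentiable in $G$ at these datasets.

The bounds concern a single node, but they extend to a forest whose splits have margins. Fix the bags, landmarks and class partitions of the ideal forest. Suppose each of its SVMs has $|f(x_i)|>\epsilon$ on the instances it receives. If every SVM is trained and evaluated to accuracy $\epsilon$, induction on the depth shows that the noisy forest has the same partitions of the training data and the same leaf distributions.

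If $W$ is badly conditioned, it can be replaced by $W+\gamma I$ with $0<\gamma\le1$, as in [8]. The proofs of Theorems 1 and 2 apply unchanged to that model, with $\kappa=1/\gamma$.

The results have several limits. Like (1), they concern shot noise, and do not bound the error of the Nyström approximation itself. The lower bounds are worst-case, so they do not establish optimality of the middle column of the table. Theorem 4 concerns the uniform error, and neither lower bound covers coherent access to the circuits, such as amplitude estimation. The constants in Theorem 2 are very large, and we have not tested the algorithm numerically.

## V. Conclusion

We have determined, up to logarithms, how many shots are needed to reproduce an ideal NQKE split function. The original protocol needs far fewer than $N^3L$ shots per element and is essentially the best use of equal measurements. An unequal schedule saves a further factor of about $N/L$, and adaptivity gives no additional polynomial gain in the worst case. Closing the logarithmic gaps and finding a practical version of the random schedule remain open.

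## Appendix A: Background

### 1. Concentration of estimated matrices

**Lemma 1.** *Let $Z$ be the error in an $n_1\times n_2$ table of kernel values, with $n_1\ge n_2$, estimated from $m$ shots per element. The top block may be symmetrised and the rows then multiplied by fixed signs. For fixed $u$ and $t\ge1$, each of the following holds with probability at least $1-e^{-t}$:*

$$\|Z\|^2\le11n_1t/m,\qquad\|Z^\top u\|^2\le11n_2t\|u\|^2/m .$$

*Proof.* Symmetrisation is an orthogonal projection for the Frobenius inner product. For unit vectors $u,v$, the quantity $u^\top Zv$ is therefore a combination of the independent element errors, with squared coefficients summing to at most one. Hoeffding's inequality gives $\Pr(u^\top Zv>s)\le e^{-2ms^2}$.

The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$, and each norm is at most twice the corresponding maximum over such nets. A union bound gives

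$$\|Z\|^2\le\frac{2((n_1+n_2)\log9+t)}{m},\qquad\|Z^\top u\|^2\le\frac{2(n_2\log9+t)}{m},$$

each with the stated probability. ∎

### 2. Moment matching

**Lemma 2** (Lemma 1 of [20], with Bernstein's theorem). *For every even $K\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $K$, and for which*

$$\int|s|\,d\nu_1-\int|s|\,d\nu_0=2\delta_K,\qquad\delta_K\gtrsim1/K .$$

## Appendix B: Error bounds

### 1. Algorithmic structure of training

Set

$$P=2NM\kappa(1+C),\qquad\Lambda=\lceil10\log_2P\rceil,\qquad R=\sqrt{\kappa CN},$$

$$t_0=\frac1{2000},\qquad T=\frac{128\Lambda}{t_0},\qquad m=\Big\lfloor\frac{M}{300T\Lambda}\Big\rfloor .$$

Note that $\|\beta^\star\|^2\le\kappa S\le R^2$.

**Measurement stage.**

1. For each of $T$ passes and each row, draw an independent depth $D\in\{0,\dots,\Lambda\}$ with $\Pr(D\ge j)=4^{-j}$. Return $0$ if the steps below would use more than $NLM$ shots.
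2. Estimate $A$ from $m$ shots per element, giving $\widetilde A$ with rows $\widetilde a_i$.
3. Estimate $W$ from $m\lceil N/L\rceil$ shots per element and symmetrise, giving $\widetilde W$.
4. For each pass, each row $a_i$ and each level $0\le j\le D$, form two fresh estimates $a'_j,a''_j$ of $a_i$, each from $4^jm$ shots per element.

**Classical stage.** Return $0$ if $\widetilde W$ is not positive definite. Otherwise start from $\beta=0$. In each pass put

$$\tau^2=\Lambda(\|\beta\|^2+1/N)/m,\qquad\tau_j=2^{-j}\tau\quad(j\in\mathbb Z).$$

Consider one row, dropping its index, and let $b=1-a_i\cdot\beta$ be its true signed slack. When the slack moves by $s$, the loss changes by

$$\phi_b(s)=q(b+s)-q(b)=\int_0^s(b+u)_+\,du .$$

We build a random convex substitute $\psi$ for $\phi_b$. For the definition, imagine that all levels up to $\Lambda$ have been measured, independently of $D$. For integers $j\le\Lambda$ write $j^+=\max(j,0)$ and

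$$b'_j=1-a'_{j^+}\cdot\beta,\qquad b''_j=1-a''_{j^+}\cdot\beta,\qquad\omega_j=4^{j^+}\mathbf 1[D\ge j].$$

Then $\mathbb E\,\omega_j=1$.

Let $\ell$ be the least integer $j\le\Lambda$ that passes the test $|b'_j|\ge4\tau_j$, and let $\ell=\Lambda$ if none does. Put $\theta=\tau_\ell$. Call the row *active* if $b'_\ell\ge4\theta$.

For an active row, let $\hat b$ be the point of $[b'_\ell-2\tau_{\ell^+},\,b'_\ell+2\tau_{\ell^+}]$ nearest to $b''_\ell$, and put $X=\omega_\ell\hat b$. For an inactive row put $X=0$. Define

$$\psi(s)=Xh_\theta(s)+120\sum_{j\le\ell}\omega_j\tau_j(s-\tau_j)_+,\qquad h_\theta(s)=\int_0^s(1+u/\theta)_+\,du.\tag{5}$$

The first term estimates the current pull of the row on the solution. The second penalises moves that would give the row a much larger slack.

Only measured levels are needed to compute $\psi$. Indeed, if no level $j\le D$ passes the test, then $X=0$ and the sum reduces to the levels $j\le D$.

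The pass ends by finding the minimiser $\hat d$ of

$$\widehat Q(d)=\beta^\top\widetilde Wd+\tfrac12d^\top\widetilde Wd+C\sum_i\psi_i(-\widetilde a_i\cdot d)\tag{6}$$

over the ball $\mathcal D=\{d:\|\beta+d\|\le R\}$, and replacing $\beta$ by $\beta^+=\beta+\hat d/8$. Since $X\ge0$, the program is convex. The output $\hat\beta$ is the iterate after $T$ passes.

### 2. Proof of Theorem 1: Prediction error with equal shots

Write the estimates of the equal schedule as $\widetilde A=A+E$ and $\widetilde W=W+\Delta$. By Lemma 1, with probability at least $1-\delta$,

$$\|E\|^2\le\frac{11Nt}{M},\qquad\|\Delta\|^2\le\frac{11Lt}{M},\qquad\|E^\top\alpha^\star\|^2\le\frac{11Lt\|\alpha^\star\|^2}{M}.$$

The condition on $M$ gives $\|\Delta\|\le1/(2\kappa)$, so $\widetilde W\succeq W/2$.

Let $\widetilde\alpha=C(\mathbf 1-\widetilde A\widetilde\beta)_+$, $d=\widetilde\beta-\beta^\star$ and $e=\widetilde\alpha-\alpha^\star$. Subtracting the two stationarity conditions gives

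$$\widetilde Wd=\widetilde A^\top e+v,\qquad v=E^\top\alpha^\star-\Delta\beta^\star .$$

The inequality $(s'_+-s_+)^2\le(s'_+-s_+)(s'-s)$, applied to the two slacks of each row, gives

$$\|e\|^2/C\le-e\cdot(\widetilde Ad+E\beta^\star).$$

Take the inner product of the first relation with $d$ and add the second. The terms containing $\widetilde A$ cancel, leaving

$$\tfrac12\|d\|_W^2+\frac{\|e\|^2}{C}\le d\cdot v-e\cdot E\beta^\star\le\tfrac14\|d\|_W^2+\kappa\|v\|^2+\frac{\|e\|^2}{C}+\frac C4\|E\beta^\star\|^2 .$$

Hence

$$\|d\|_W^2\le4\kappa\|v\|^2+C\|E\beta^\star\|^2\le\frac tM\Big(88\kappa L\|\alpha^\star\|^2+(88\kappa L+11CN)\|\beta^\star\|^2\Big)\le\frac{88\,\Gamma SNt}{M}.$$

Together with (3), this proves the theorem. ∎

### 3. Proof of Theorem 2: Prediction error with the random schedule

The expected number of shots is at most $(3+2T(\Lambda+1))NLm\le NLM/100$. The algorithm therefore stops for lack of budget with probability at most $0.01$. We analyse it without this stopping rule and add that probability at the end.

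The hypothesis makes $m/(\Gamma N\Lambda^2)$ as large a constant as we wish. Write $E=\widetilde A-A$ and $\Delta=\widetilde W-W$. By Lemma 1 with $t=5$, with probability at least $0.97$,

$$\|E\|^2\le\frac{55N}{m},\qquad\|E^\top\alpha^\star\|^2\le\frac{55LCS}{m},\qquad\|\Delta\|^2\le\frac{55L^2}{Nm}.\tag{7}$$

Fix $\widetilde A$ and $\widetilde W$ satisfying (7). Then

$$\tfrac12W\preceq\widetilde W\preceq\tfrac32W,\qquad C\kappa\|E\|^2\le\tfrac12.\tag{8}$$

Now fix a pass and condition on the earlier passes, so that $\beta$ is fixed. From $\|\beta\|\le R$ and $\|a_i\|,\|\widetilde a_i\|\le\sqrt L$ we obtain, for all $d\in\mathcal D$, the crude bounds

$$P^{-1}\le\tau^2\le1,\qquad|b_i|\le P,\qquad|\widetilde a_i\cdot d|\le P,\qquad F(\beta+d)\le CP^3.\tag{9}$$

By Hoeffding's inequality, each of $b'_j$ and $b''_j$ differs from $b$ by more than $\tau_{j^+}$ with probability at most $2e^{-2\Lambda}$. Call the pass *good* if $|b'_j-b|\le\tau_{j^+}$ for every row and level. This fails with probability at most $2N(\Lambda+1)e^{-2\Lambda}\le P^{-9}$.

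In steps (a) and (b) we also condition on all the $b'_j$, and assume that the pass is good. Then $\ell$, $\theta$ and the status of each row are fixed, and the functions $\psi_i$ are independent.

**(a) A single row.** If level $\ell$ passes the test, then level $\ell-1$ fails it, and so $3\theta\le|b|\le10\theta$. We define an effective slack $\bar b$ in three cases.

- If the row is active, then $4\theta\le b'_\ell\le11\theta$, so $2\theta\le\hat b\le13\theta$. Put $\bar b=\mathbb E\,\hat b=\mathbb EX$. The clipping interval contains $[b-\tau_{\ell^+},b+\tau_{\ell^+}]$. Clipping therefore occurs with probability at most $2e^{-2\Lambda}$, and moves $b''_\ell$ by at most $|b''_\ell-b|\le P$. As $b''_\ell$ is unbiased, $|\bar b-b|\le2Pe^{-2\Lambda}$.
- If $b'_\ell\le-4\theta$, put $\bar b=b$.
- If no level passes the test, then $|b|\le5\theta$ and $\theta\le2^{-\Lambda}$. Put $\bar b=-3\theta$.

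Thus $\bar b\in[2\theta,13\theta]$ for active rows and $\bar b\in[-10\theta,-3\theta]$ for inactive rows. In all cases

$$|\bar b-b|\le8P\,2^{-\Lambda}.\tag{10}$$

**Lemma 3.** *Let $\lambda=1/(1400\tau^2)$. For every real $s$,*

$$\text{(i)}\quad\mathbb E\,\psi(t_0s)\le t_0\,\phi_{\bar b}(s),\qquad\qquad\text{(ii)}\quad\mathbb E\,e^{\lambda(\phi_{\bar b}(s)-\psi(s))}\le1 .$$

*Proof of (i).* The scales $\tau_j$ below any $s>0$ sum to less than $2s$. The second term of (5) therefore has expectation at most $240s^2\,\mathbf 1[s>\theta]$.

Suppose the row is inactive, so that $\phi_{\bar b}\ge0$. The left side of (i) vanishes unless $t_0s>\theta$. In that case $s\ge2|\bar b|$, so $\phi_{\bar b}(s)\ge s^2/8\ge240t_0s^2$, as required.

Suppose the row is active. For $s\ge0$,

$$\mathbb E\,\psi(t_0s)\le t_0\bar bs+(\tfrac{13}2+240)t_0^2s^2\le t_0(\bar bs+s^2/2)=t_0\phi_{\bar b}(s).$$

For $s<0$, the value $h_\theta(s)$ is non-increasing in $\theta$. Since $\theta/t_0\ge\bar b$,

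$$\mathbb E\,\psi(t_0s)=\bar b\,h_\theta(t_0s)=t_0\bar b\,h_{\theta/t_0}(s)\le t_0\bar b\,h_{\bar b}(s)=t_0\phi_{\bar b}(s).$$

*Proof of (ii).* First let $s\ge2\theta$, and choose $j\le\ell$ with $2\tau_j\le s<4\tau_j$. Then

$$\psi(s)\ge120\,\omega_j\tau_j^2,\qquad\phi_{\bar b}(s)\le\bar b_+s+s^2/2\le60\tau_j^2 .$$

If $j\le0$, then $\omega_j=1$ and (ii) follows. If $j>0$, it follows from

$$\mathbb E\,e^{-120\lambda\omega_j\tau_j^2}=1-4^{-j}\big(1-e^{-120\lambda\tau^2}\big)\le1-60\lambda\tau_j^2\le e^{-60\lambda\tau_j^2}.$$

Now let $s<2\theta$. For an inactive row, $\phi_{\bar b}(s)=0\le\psi(s)$. For an active row put

$$s_0=\max(s,-\theta),\qquad h=h_\theta(s)=s_0+s_0^2/(2\theta).$$

Then $\psi(s)\ge Xh$ and $|h|\le2|s_0|\le4\theta$. We claim that

$$\log\mathbb E\,e^{-\lambda hX}\le-\lambda\bar bh+169\lambda^2\tau^2h^2 .\tag{11}$$

If $\ell\le0$, then $X$ lies in an interval of length $4\tau$, and (11) follows from Hoeffding's lemma. If $\ell>0$, then $4^\ell\theta^2=\tau^2$, so $0\le X\le13\tau^2/\theta$ and $\mathbb EX^2\le169\tau^2$. Hence $|\lambda hX|\le1$, and (11) follows from $e^x\le1+x+x^2$ for $|x|\le1$.

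Since $169\lambda\tau^2\le1/8$, the right side of (11) is at most $-\lambda(\bar bh-h^2/8)$. Finally, $\bar b\ge2\theta$ and the monotonicity of $\phi_{\bar b}$ give

$$\bar bh-h^2/8\ge\bar bs_0+s_0^2-s_0^2/2=\phi_{\bar b}(s_0)\ge\phi_{\bar b}(s).\qquad∎$$

**(b) Summing over rows.** Let $\widetilde Q$ and $\overline Q$ be obtained from (6) by replacing $\psi_i$ with $\phi_{b_i}$ and $\phi_{\bar b_i}$, respectively. Since $|\phi_{\bar b}(s)-\phi_b(s)|\le|\bar b-b||s|$, equations (9) and (10) give $|\overline Q-\widetilde Q|\le C\tau^2$ on $\mathcal D$.

Let $Z=(\overline Q-\widehat Q)/C$. By independence and Lemma 3(ii), $\mathbb E\,e^{\lambda Z(d)}\le1$ for each fixed $d$.

On $[-P,P]$ we have $0\le\psi_i'\le266\cdot4^\Lambda P$ and $0\le\phi_{\bar b_i}'\le14P$. Hence $Z$ is always $e^{\mathcal O(\Lambda)}$-Lipschitz on $\mathcal D$. There is therefore a fixed net $\mathcal N\subset\mathcal D$, of size $e^{\mathcal O(L\Lambda)}$, with $\sup_{\mathcal D}Z\le\max_{\mathcal N}Z+\tau^2$. By Jensen's inequality,

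$$\mathbb E\sup_{\mathcal D}Z\le\lambda^{-1}\log|\mathcal N|+\tau^2\lesssim L\Lambda\tau^2 .$$

For any fixed $d\in\mathcal D$ we have $t_0d\in\mathcal D$. Lemma 3(i) and $\widetilde W\succeq0$ then give $\mathbb E\,\widehat Q(\hat d)\le\mathbb E\,\widehat Q(t_0d)\le t_0\overline Q(d)$. Combining these estimates,

$$\mathbb E\,\widetilde Q(\hat d)\le t_0\widetilde Q(d)+\mathcal O(CL\Lambda\tau^2)\qquad(d\in\mathcal D).\tag{12}$$

**(c) Comparison with the true objective.** Let $Q(d)=F(\beta+d)-F(\beta)$. This is $\widetilde Q$ with $W,A$ in place of $\widetilde W,\widetilde A$. The gradients of $Q$ and $\widetilde Q$ at zero differ by

$$v=E^\top\alpha(\beta)-\Delta\beta .$$

The function $U_b(s)=\phi_b(s)-b_+s$ is convex and lies between $0$ and $s^2/2$. Hence

$$8U_b\big((s+e)/8\big)\le U_b(s)+7U_b(e/7)\le U_b(s)+e^2/14 .$$

Applying this to each row, in both directions, gives

$$8Q(d/8)-\widetilde Q(d)\le|v\cdot d|+\tfrac1{16}d^\top Wd-\tfrac12d^\top\widetilde Wd+\tfrac C{14}\|Ed\|^2,$$

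$$8\widetilde Q(d/8)-Q(d)\le|v\cdot d|+\tfrac1{16}d^\top\widetilde Wd-\tfrac12d^\top Wd+\tfrac C{14}\|Ed\|^2 .$$

By (8), both right sides are at most $\sqrt\kappa\|v\|\|d\|_W-\|d\|_W^2/8\le2\kappa\|v\|^2$. Thus, for all $d$,

$$8Q(d/8)\le\widetilde Q(d)+2\kappa\|v\|^2,\qquad8\widetilde Q(d/8)\le Q(d)+2\kappa\|v\|^2.\tag{13}$$

**(d) Contraction.** Let $\mathcal G(\beta)=F(\beta)-F(\beta^\star)$ and $d^\star=\beta^\star-\beta\in\mathcal D$, so that $Q(d^\star)=-\mathcal G(\beta)$. Apply the first inequality of (13) at $\hat d$, then (12) at $d^\star/8$, then the second inequality of (13) at $d^\star$. This yields

$$\mathbb E\,\mathcal G(\beta^+)\le(1-t_0/64)\,\mathcal G(\beta)+\kappa\|v\|^2+\mathcal O(CL\Lambda\tau^2).\tag{14}$$

By (9), a pass that is not good contributes at most $CP^{-6}\le C\tau^2$ to the expectation. So (14) also holds without conditioning on the $b'_j$.

It remains to bound the two error terms. The inequality $q(s')\ge q(s)+s_+(s'-s)+\frac12(s'_+-s_+)^2$ and stationarity at $\beta^\star$ give

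$$\mathcal G(\beta)\ge\tfrac12\|\beta-\beta^\star\|_W^2+\tfrac1{2C}\|\alpha(\beta)-\alpha^\star\|^2.\tag{15}$$

In particular $\|\beta\|^2\le2\kappa S+4\kappa\mathcal G(\beta)$. Using (7),

$$\kappa\|v\|^2\le3\kappa\Big(\|E^\top\alpha^\star\|^2+\|E\|^2\|\alpha(\beta)-\alpha^\star\|^2+\|\Delta\|^2\|\beta\|^2\Big)\lesssim\frac{\Gamma\,(LS+N\mathcal G(\beta))}{m}.$$

We also have $C/N\le4\Gamma S$. Indeed, if $\alpha_1^\star\ge C/2$, this follows from $S\ge C/4$ and $\Gamma\ge1/N$. Otherwise $a_1\cdot\beta^\star>1/2$, so $\Gamma S\ge C\|\beta^\star\|^2\ge C/(4L)$. Consequently

$$CL\Lambda\tau^2\lesssim\frac{\Lambda^2\Gamma L\,(S+\mathcal G(\beta))}{m}.$$

Since $m/(\Gamma N\Lambda^2)$ is large, (14) becomes

$$\mathbb E\,\mathcal G(\beta^+)\le(1-t_0/128)\,\mathcal G(\beta)+\mathcal O(\Lambda^2\Gamma SL/m).$$

Initially $\mathcal G(0)\le CN/2\le2N^2\Gamma S$, and $(1-t_0/128)^T\le e^{-\Lambda}\le P^{-10}$. After $T$ passes, therefore,

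$$\mathbb E\,\mathcal G(\hat\beta)\lesssim\Lambda^2\Gamma SL/m\lesssim\Lambda^4\Gamma SL/M .$$

By Markov's inequality, a bound of the same order holds except with probability $0.05$. The total failure probability is at most $0.01+0.03+0.05<0.1$. Equations (15) and (3) complete the proof. ∎

### 4. Datasets for the lower bounds

We construct pure-state datasets on which (2) reduces to a linear SVM. Assume (4), which implies $N\ge c_0$ and $CN\ge c_0\kappa$. Let $r=\lfloor L/2\rfloor$ and $w=\sqrt{1-1/\kappa}$. Take orthonormal vectors $|0\rangle,\dots,|2r\rangle,|*\rangle$ and the landmarks

$$|\Phi_j\rangle=\sqrt w\,|0\rangle+\sqrt{1-w}\,|j\rangle,\qquad y_j=(-1)^{j+1},\qquad1\le j\le2r .$$

Their Gram matrix is $W=I/\kappa+w^2\mathbf 1\mathbf 1^\top$.

If $L$ is odd, the last landmark is chosen orthogonal to all other states. The same is done for any instances added to bring the total to $N$. These extra points decouple from (2), and we omit them.

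Let $V$ be the $2r\times r$ isometry with columns $(e_{2j-1}-e_{2j})/\sqrt2$. For $z\in\mathbb R^r$ with $\|z\|\le1/4$, put $p=\frac14\mathbf 1+Vz/\sqrt\kappa$ and

$$|\chi_z\rangle=\frac{1}{2\sqrt w}|0\rangle+\sum_{j=1}^{2r}\frac{\sqrt{p_j}-1/2}{\sqrt{1-w}}|j\rangle+c_z|*\rangle .$$

Every $p_j$ lies in $[1/8,3/8]$. The first term has squared norm at most $1/2$. Since $|\sqrt{p_j}-1/2|\le2|p_j-1/4|$ and $1/(1-w)\le2\kappa$, the sum has squared norm at most $8\|z\|^2\le1/2$. We can therefore choose $c_z\ge0$ to normalise the state. Direct calculation gives $g(\chi_z)=p$. All the states $\chi_z$ are admitted as test inputs.

A *pair with parameter $z$* consists of $\chi_z$ with label $+1$ and $\chi_{-z}$ with label $-1$. Let the dataset consist of the landmarks and pairs with parameters $z_i$.

Let $\Pi$ exchange coordinates $2j-1$ and $2j$ for every $j$. Then $F(-\Pi\beta)=F(\beta)$, so the unique minimiser has the form $\beta^\star=\sqrt\kappa\,Vu^\star$. Substituting into (2), we find that $u^\star$ minimises

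$$\tfrac12\|u\|^2+2C\sum_{j=1}^rq\big(1-u_j/\sqrt{2\kappa}\big)+2C\sum_iq(1-u\cdot z_i).\tag{16}$$

Moreover $f(\chi_z)=u^\star\cdot z$ and $\|u^\star\|^2\le CN$. The derivative of the first two terms of (16) in $u_j$ is $H(u_j)$, where

$$H(u)=u-\frac{2C}{\sqrt{2\kappa}}\Big(1-\frac{u}{\sqrt{2\kappa}}\Big)_+ .$$

Because $C\le\kappa$, all slopes of $H$ lie in $[1,2]$.

### 5. Proof of Theorem 3: Lower bound for capped shots

It suffices to consider a learner that is given exactly $M$ shots of every element of $G$, since it can simulate any other. Let $n=\lfloor N/8\rfloor$, and let $K$ be the least even integer with $2^K\ge100n$. Put

$$\zeta^2=\frac{\kappa CnK}{500M}.$$

The condition on $M$ ensures $\zeta\le1$.

Under hypothesis $\iota\in\{0,1\}$, draw $\xi_1,\dots,\xi_n$ independently with $\xi_i/\zeta\sim\nu_\iota$, using the measures of Lemma 2. Define

$$\hat\mu=\frac1n\sum_i(1-\xi_i)(\xi_i)_+,\qquad\mu_\iota=\mathbb E_\iota\,\hat\mu\in[0,\tfrac14],\qquad\bar\mu=\tfrac12(\mu_0+\mu_1).$$

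By symmetry, $\mu_\iota=\frac12\mathbb E_\iota(|\xi_1|-\xi_1^2)$. The second moments agree, so $\mu_1-\mu_0=\zeta\delta_K$.

Define $u_0>0$ by $u_0^2=2Cn(\frac14+\bar\mu)\in[Cn/2,Cn]$. For large $c_0$ we have $u_0\ge\max(8,\sqrt{2\kappa})$. The dataset has $n$ pairs with parameter $e_1/(2u_0)$, and $n$ pairs with parameters $(1-\xi_i)e_1/u_0$. All parameters have norm at most $1/4$. The test input is $x_\circ=\chi_{e_1/4}$, for which $f(x_\circ)=u_1^\star/4$.

**The ideal predictions are separated.** The objective (16) decouples over coordinates. Let $\Psi$ be its part in $u_1$. Then $\Psi'$ is increasing, with Lipschitz constant at most $2+2Cn(\frac14+4)/u_0^2\le19$. Since $H(u_0)=u_0$,

$$\Psi'(u_0)=u_0-\frac{2Cn}{u_0}\Big(\frac14+\hat\mu\Big)=\frac{2Cn}{u_0}(\bar\mu-\hat\mu).$$

By Chebyshev's inequality, $|\hat\mu-\mu_\iota|\le\zeta\delta_K/4$ except with probability $16/(n\delta_K^2)$, which is at most $0.01$ for large $c_0$. On this event, using $2Cn/u_0\ge2\sqrt{Cn}$,

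$$(2\iota-1)(u_1^\star-u_0)\ge\frac{\sqrt{Cn}\,\zeta\delta_K}{38}=:4\epsilon_0,\qquad\epsilon_0\gtrsim CN\sqrt{\frac{\kappa}{M\log N}}.\tag{17}$$

**The observations are nearly indistinguishable.** Only four elements of $G$ depend on $\xi_i$. Their values are $\frac14\pm(1-\xi_i)/(u_0\sqrt{2\kappa})$, and together they receive $4M$ shots.

The likelihood ratio of these shots against $\xi_i=0$ has the form $\prod_{l=1}^{4M}(1+\xi_iY_l)$. Under $\xi_i=0$ the $Y_l$ are independent and centred. A shot with success probability $p\in[1/8,3/8]$ has

$$\mathbb EY_l^2=\frac{1}{2\kappa u_0^2\,p(1-p)}\le\frac{10}{\kappa Cn}.$$

Average the likelihood ratio over each prior and expand the product. Products of the $Y_l$ over distinct index sets are orthogonal, and the terms of degree at most $K$ agree under the two priors. The squared $L^2$ distance between the two averages is therefore at most

$$4\sum_{j>K}\binom{4M}{j}\Big(\frac{10\zeta^2}{\kappa Cn}\Big)^j\le4\sum_{j>K}\Big(\frac{40eK}{500j}\Big)^j\le\frac43\,4^{-K}.$$

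The total variation distance for one pair is thus at most $2^{-K}$. For all the observations together it is at most $n2^{-K}\le0.01$.

Consider the test that compares $\hat f(x_\circ)$ with $u_0/4$. Its two error probabilities sum to at least $0.99$. It is correct whenever (17) holds and $|\hat f(x_\circ)-f(x_\circ)|<\epsilon_0$. Averaged over the two priors, the prediction error is therefore at least $\epsilon_0$ with probability at least $(0.99-0.02)/2>1/3$. The same must hold for some fixed dataset. ∎

### 6. Proof of Theorem 4: Lower bound for any schedule

Let $n=\lfloor N/4\rfloor$ and $\eta^2=\kappa/(1000NM)$. Draw $\sigma$ uniformly from $\{-1,+1\}^r$, and take $n$ pairs, all with parameter $z=\eta\sigma$. The condition on $M$ gives $CN\|z\|^2\le1/2000$. Hence $\|z\|\le1/4$ and $|u^\star\cdot z|\le1/2$.

**The ideal models are separated.** Stationarity in (16) reads

$$H(u_j^\star)=2Cn(1-u^\star\cdot z)\,\eta\sigma_j ,$$

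so $\sigma_jH(u_j^\star)\ge Cn\eta$. Let $d_H$ denote Hamming distance. Since $H$ is $2$-Lipschitz,

$$\|u^\star(\sigma)-u^\star(\sigma')\|\ge Cn\eta\sqrt{d_H(\sigma,\sigma')} .$$

Given $\hat f$, choose $\hat\sigma$ to minimise $\sup_{\|z'\|\le1/4}|\hat f(\chi_{z'})-u^\star(\hat\sigma)\cdot z'|$. The triangle inequality gives

$$\mathcal E(\hat f)\ge\tfrac18Cn\eta\sqrt{d_H(\hat\sigma,\sigma)}.\tag{18}$$

**The shots carry little information.** Changing the sign of $\sigma_j$ exchanges $|2j-1\rangle$ and $|2j\rangle$ in both $\chi_z$ and $\chi_{-z}$, which preserves their overlap. The only training kernel values that depend on $\sigma$ are therefore those between a landmark and a member of a pair. They equal $\frac14\pm\eta/\sqrt{2\kappa}$.

Compare with a reference experiment in which these shots are $\mathrm{Bernoulli}(1/4)$ and all others are unchanged. Each shot has relative entropy at most

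$$\frac{\eta^2/(2\kappa)}{3/16}=\frac{8\eta^2}{3\kappa}$$

from its reference. Let $\mathcal T$ be the transcript, including the learner's own randomness. The chain rule, which allows adaptive queries, and $L\le3r$ give

$$I(\sigma;\mathcal T)\le NLM\cdot\frac{8\eta^2}{3\kappa}=\frac{L}{375}\le\frac r{100}.$$

The coordinates of $\sigma$ are independent, so $\sum_jI(\sigma_j;\mathcal T)\le r/100$. Pinsker's inequality gives $\Pr(\hat\sigma_j\ne\sigma_j)\ge\frac12-\sqrt{I(\sigma_j;\mathcal T)/2}$. By concavity of the square root,

$$\mathbb E\,d_H(\hat\sigma,\sigma)\ge\big(\tfrac12-\sqrt{1/200}\big)r>0.42\,r .$$

Since $d_H\le r$, it follows that $d_H(\hat\sigma,\sigma)\ge r/8$ with probability more than $1/3$. By (18), for some fixed $\sigma$ and with at least this probability,

$$\mathcal E(\hat f)\gtrsim Cn\eta\sqrt r\gtrsim C\sqrt{\kappa NL/M}.\qquad∎$$

## Appendix C: Summary of Variables

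| Symbol | Meaning |
|---|---|
| $N$, $L$ | Numbers of training instances and landmarks |
| $M$ | Shots per element, so that the total budget is $NLM$ |
| $C$ | SVM penalty parameter |
| $G$, $A$ | Measured kernel columns, without and with label signs |
| $W$, $\kappa$ | Landmark Gram matrix, and a bound on the norm of its inverse |
| $\beta^\star$, $\alpha^\star$ | Ideal primal and dual solutions |
| $S$ | Size of the ideal solution, at most $CN$ |
| $\Gamma$ | Conditioning factor $\kappa(C+\kappa L/N)$ |
| $\mathcal E$ | Uniform prediction error |
| $m$, $T$, $\Lambda$ | Base shot count, number of passes and deepest level |
| $\tau_j$, $\omega_j$ | Resolution and weight of level $j$ |
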